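\documentclass[onecolumn,11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cT}{\overline{\mathcal{T}}}
\newcommand{\up}[1]{\left\lceil #1 \right\rceil_+}

\title{\LARGE\bf A Short Proof of the Probabilistic Banach Fixed-Point
Theorem and Its Hitting Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilistic Banach fixed-point theorem of Yekkehkhany, Feng, Ying, and
Lavaei concerns a mapping that contracts with some probability and may expand
otherwise. It asserts that the iterates converge to a unique fixed point, and
it bounds the time needed to reach a given precision with a given confidence.
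The original proof estimates the mean and variance of an infinite sum of
dependent random products. This paper gives a proof in which that sum does not
occur. The distance between two points is bounded by their expected one-step
displacements, and this inequality yields existence, uniqueness, almost sure
convergence, and a sharper hitting time bound. We also give a separate
one-display proof of the original bound for the case where only the distances
between successive iterates are controlled.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Probabilistic Banach fixed-point
theorem, hitting time, probabilistic contraction-expansion mapping, expected
residual, value iteration}

\section{Introduction and Related Work}

Many iterative methods converge because every step is a contraction. When the
computation is disturbed, some steps may expand distances, and one needs to
know how many iterations still guarantee a precision $\epsilon$ with confidence
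$1-a$. This number is the \emph{hitting time}. Yekkehkhany, Feng, Ying, and
Lavaei \cite{YFYL} study a mapping that contracts by a factor $q<1$ with
probability $p$ and otherwise expands by at most a factor $Q\ge1$. Their main
result, \cite[Theorem~1]{YFYL}, gives convergence to a unique fixed point and
an explicit hitting time bound, logarithmic in $1/\epsilon$, whenever
$q^2p+Q^2(1-p)<1$. We give a shorter proof of this result.
Table~\ref{tab} compares the two arguments. Equation numbers for \cite{YFYL}
refer to its arXiv version.

\begin{table}[htb]
\centering
\caption{Comparison of the Two Proofs}\label{tab}
\small
\begin{tabular}{p{2.7cm}p{6.6cm}p{5.6cm}}
\toprule
Step & Proof in \cite{YFYL} & Proof of Theorem~\ref{thm:main}\\
\midrule
Moment estimate & Mean and variance of a random series, through a
distributional recursion, (14)--(20) & Second moment of one product\\
Convergence and fixed point & Cauchy property with high probability, then
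separate arguments for invariance and uniqueness & One deterministic
inequality, applied to a continuous function\\
Hitting time & Chebyshev's inequality, an auxiliary parameter, and two
constraints, (21)--(23) & Markov's inequality and one constraint\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivating Applications}

The optimal value function $V^*$ of a Markov decision process with discount
factor $q$ is the fixed point of the Bellman operator $\mathcal T$. In
\cite{YFYL}, the expanding steps represent an adversary who tampers with the
value iteration $V_{t+1}=\mathcal T(V_t)$. Without an adversary, the accuracy
of any $V$ is certified by its Bellman residual, since
$\|V-V^*\|_\infty\le\|V-\mathcal T(V)\|_\infty/(1-q)$; see
\cite[Chapter~2]{Bertsekas}. Our proof shows that a certificate of the same
form survives the attack, once the residual and the contraction factor are
replaced by their expectations.

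\subsection{Related Work}

\subsubsection{Proofs of the Contraction Principle}
Boyd and Wong \cite{BW} prove Banach's theorem through the displacement
function $f\mapsto d(f,\mathcal T(f))$. Palais \cite{Palais} derives the
theorem from the inequality
$(1-q)\,d(f,g)\le d(f,\mathcal T(f))+d(g,\mathcal T(g))$, which makes it
unnecessary to add up the lengths of the steps. The deterministic idea behind
our proof is theirs, and \eqref{eq:key} below is an averaged form of this
inequality.

\subsubsection{Iterated Random Functions}
Independent random mappings that contract on average have a stationary
distribution under mild moment conditions \cite{DF,WS}. Gupta, Jain, and Glynn
\cite{GJG} study random approximations of a contraction, with applications to
value iteration. Closest to our argument is the work of Hermer, Luke, and Sturm
\cite[Section~3.3]{HLS}. They use the mean squared displacement as a merit
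function for averaged mappings, and identify its value at an iterate with a
conditional moment of the next step. We use the same identification. They
assume that an almost sure fixed point exists, whereas here its existence is
part of the conclusion.

\subsection{Contributions}

We observe that these two ideas together remove the random series from the
proof of \cite[Theorem~1]{YFYL} and improve its constant. No result of the
cited papers is used, and neither is the classical Banach theorem.
Section~\ref{sec:main} contains the model and the entire proof.
Section~\ref{sec:steps} is independent of that proof. It shows that the hitting
time bound of \cite{YFYL} also has a short proof under a weaker reading of the
model, in which the fixed-point assertion can fail.
Section~\ref{sec:conclusion} concludes the paper.

\section{The Hitting Time Analysis}

\subsection{Probabilistic Contraction-Expansion Mapping}\label{sec:main}

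Let $(X,d)$ be a non-empty complete metric space, such as a Banach space with
$d(f,g)=\|f-g\|$. Let $\cT:X\to X$ be a random mapping that acts independently
over time. Thus, for a given $f_0\in X$,
\begin{equation}\label{eq:iter}
 f_{t+1}=\cT_t(f_t),\qquad t\in\{0,1,2,\dots\},
\end{equation}
where $\cT_0,\cT_1,\dots$ are independent copies of $\cT$. As usual, $\cT(f)$
is jointly measurable in $f$ and the random outcome, and distances between
random elements are taken to be measurable. A point $f\in X$ is a \emph{fixed
point} if $\cT(f)=f$ almost surely.

Fix $q\in[0,1)$, $Q\ge1$, and $p\in(0,1]$. The contraction-expansion property
is used in \cite{YFYL} in two forms. First, for each pair $f,g\in X$,
\begin{equation}\label{eq:pairs}
 d\big(\cT(f),\cT(g)\big)\le
 \begin{cases}
  q\cdot d(f,g)&\text{with probability }p,\\
  Q\cdot d(f,g)&\text{otherwise.}
 \end{cases}
\end{equation}
This form is stated in words before equation~(8) of \cite{YFYL}, displayed in
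its equation~(26), and used in its proof of existence and uniqueness. Second,
the step lengths $\Delta_t=d(f_{t+1},f_t)$ satisfy
\begin{equation}\label{eq:steps}
 \Delta_t\le B_t\cdot\Delta_{t-1},\qquad t\ge1,
\end{equation}
where $B_1,B_2,\dots$ are independent, and each equals $q$ with probability $p$
and $Q$ otherwise. This is equation~(9) of \cite{YFYL}, in the notation of its
equation~(13). No relation between the random events in \eqref{eq:pairs} and
\eqref{eq:steps} is assumed.

As in \cite{YFYL}, the first step length $D=d(f_1,f_0)$ enters the bounds as a
constant. If it is random, $D$ may be any almost sure upper bound on it. Put
\[
 \mu=\bE[B_t]=qp+Q(1-p),\qquad \nu=\bE[B_t^2]=q^2p+Q^2(1-p),
\]
and note that $\mu^2\le\nu$.

\begin{definition}[\cite{YFYL}]\label{def:hit}
For $\epsilon>0$ and $a\in(0,1]$, the hitting time $T(\epsilon,a)$ is the least
integer $T\ge0$ such that $\bP\{d(f_t,f^*)<\epsilon\}\ge1-a$ for all $t\ge T$,
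where $f^*$ is the limit of $\{f_t\}$.
\end{definition}

For $0<L<\epsilon/D$, the bound of \cite[Theorem~1]{YFYL} is
\begin{equation}\label{eq:old}
 N_L=\max\left\{\frac{\ln(aL^2/K)}{\ln\nu},\
 \frac{\ln\big((\epsilon/D-L)(1-\mu)\big)}{\ln\mu}\right\},
 \qquad K=\frac{1+\mu}{(1-\mu)(1-\nu)}.
\end{equation}
As in the proof given there, this means that every iterate of index $t\ge N_L$
has the required precision and confidence. Equivalently,
$T(\epsilon,a)\le\up{N_L}$, where $\up{x}$ is the least nonnegative integer
that is at least $x$ (see Remark~\ref{rem:round}). The following theorem
contains this statement.

\begin{theorem}\label{thm:main}
\textbf{Probabilistic Banach Fixed-Point Theorem.}
Suppose that \eqref{eq:iter}--\eqref{eq:steps} hold with $\nu<1$. Then $\cT$
has a unique fixed point $f^*\in X$, the sequence $\{f_t\}$ converges to $f^*$
almost surely, and
\begin{equation}\label{eq:ms}
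 \bE\big[d(f_t,f^*)^2\big]\le\frac{D^2\nu^t}{(1-\mu)^2},\qquad t\ge0.
\end{equation}
Furthermore, if $D,\nu>0$, then for every $0<L<\epsilon/D$,
\begin{equation}\label{eq:new}
 T(\epsilon,a)\le
 \up{\frac{\ln\big(a\epsilon^2(1-\mu)^2/D^2\big)}{\ln\nu}}\le\up{N_L}.
\end{equation}
\end{theorem}

\begin{proof}
Define the expected residual $\rho(f)=\bE[d(f,\cT(f))]$ for $f\in X$. Its zeros
are exactly the fixed points. By \eqref{eq:pairs}, we have
$\bE[d(\cT(f),\cT(g))]\le\mu\,d(f,g)$, where $\mu\le\sqrt\nu<1$. The triangle
inequality therefore gives $\rho(g)\le\rho(f)+(1+\mu)\,d(f,g)$. Since
$\rho(f_0)\le D$, the function $\rho$ is finite and continuous. Likewise,
taking expectations in
$d(f,g)\le d(f,\cT(f))+d(\cT(f),\cT(g))+d(\cT(g),g)$ gives
\begin{equation}\label{eq:key}
 (1-\mu)\,d(f,g)\le\rho(f)+\rho(g),\qquad f,g\in X.
\end{equation}
Since $\cT_t$ is independent of $f_t$, we have
$\rho(f_t)=\bE[\Delta_t\mid f_t]$. Hence
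\begin{equation}\label{eq:decay}
 \bE\big[\rho(f_t)^2\big]\overset{(a)}{\le}\bE\big[\Delta_t^2\big]
 \overset{(b)}{\le}D^2\,\bE\big[B_1^2\cdots B_t^2\big]=D^2\nu^t,
\end{equation}
where $(a)$ is Jensen's inequality and $(b)$ follows from \eqref{eq:steps}. The
right-hand side is summable in $t$, so $\rho(f_t)\to0$ almost surely.

In particular, $X$ contains a deterministic sequence along which $\rho$ tends
to zero. It is a Cauchy sequence by \eqref{eq:key}, and its limit $f^*$
satisfies $\rho(f^*)=0$ by continuity. Setting $g=f^*$ in \eqref{eq:key} yields
\begin{equation}\label{eq:cert}
 d(f,f^*)\le\frac{\rho(f)}{1-\mu},\qquad f\in X.
\end{equation}
Thus $f^*$ is the only fixed point. Taking $f=f_t$ shows that $f_t\to f^*$
almost surely and, together with \eqref{eq:decay}, proves \eqref{eq:ms}.

By Markov's inequality,
$\bP\{d(f_t,f^*)\ge\epsilon\}\le D^2\nu^t/(\epsilon^2(1-\mu)^2)$. Requiring
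this to be at most $a$ gives the first inequality in \eqref{eq:new}. For the
second, $\mu^2\le\nu$ implies $1/K\le(1-\mu)^2$, and so
$aL^2/K\le a\epsilon^2(1-\mu)^2/D^2$. Taking logarithms and dividing by
$\ln\nu<0$ completes the proof.
\end{proof}

Theorem~\ref{thm:main} shows that neither the parameter $L$ nor the second term
in \eqref{eq:old} is needed. For an example with actual expansions, let
$X=\bR$, and let $\cT(f)$ be $f/2$ with probability $p>5/8$ and $3f/2$
otherwise. Then $\Delta_t=|f_t|/2$, so \eqref{eq:pairs} and \eqref{eq:steps}
hold with $q=1/2$, $Q=3/2$, and $\nu<1$. Here $f^*=0$ and
$\bE[f_t^2]=\nu^tf_0^2$, so the rate in \eqref{eq:ms} cannot be improved in
general.

\begin{remark}
The discussion after \cite[Theorem~1]{YFYL} suggests that contraction in
expectation does not suffice for convergence. It does suffice. If only $\mu<1$
is assumed, replace \eqref{eq:decay} by
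$\bE[\rho(f_t)]=\bE[\Delta_t]\le D\mu^t$. The same proof gives almost sure
convergence to a unique fixed point, with
$\bP\{d(f_t,f^*)\ge\epsilon\}\le D\mu^t/(\epsilon(1-\mu))$.
\end{remark}

\begin{remark}\label{rem:round}
The rounding of $N_L$ is not displayed in \cite{YFYL}, but it is necessary.
Take $\cT(f)=f/16$ on $\bR$, with $p=1$, $q=1/16$, $f_0=\epsilon=1$, $a=1/4$,
and $L=8/15$. Then $N_L=1/2$ and $T(\epsilon,a)=1$. If $D=0$ or $\nu=0$, then
\eqref{eq:old} is undefined, and \eqref{eq:ms} gives $T(\epsilon,a)\le1$.
\end{remark}

\subsection{Contraction-Expansion of Successive Iterates Only}\label{sec:steps}

One could read the model of \cite{YFYL} as imposing \eqref{eq:steps} alone. The
fixed-point assertion is then false, because it needs both \eqref{eq:pairs} and
the independence in \eqref{eq:iter}. On $\bR$, the identity satisfies
\eqref{eq:steps} and fixes every point. The mapping that sends $0$ to $1$ and
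every other $f$ to $f/2$ satisfies \eqref{eq:steps} with $p=1$ and $q=1/2$, and
has no fixed point. Finally, let a mapping be drawn once and then reused, equal
to zero with probability $p<1$ and to the identity otherwise. It satisfies
\eqref{eq:pairs} and \eqref{eq:steps} with $q=0$ and $Q=1$, and its only fixed
point is $0$. Yet the iterates from $f_0=1$ stay at $1$ with probability $1-p$.

Convergence and the bound \eqref{eq:old} do remain valid under this reading,
with a limit that may be random. The following theorem covers it.

\begin{theorem}\label{thm:steps}
Let $\{f_t\}$ be any random sequence in $X$ that satisfies \eqref{eq:steps}
with $\Delta_0\le D$ and $\nu<1$. Then it converges almost surely to a limit
$f^*$, and $\bE[d(f_t,f^*)^2]\le KD^2\nu^t$. If $D,\nu>0$, then
$T(\epsilon,a)\le\up{N_L}$ for every $0<L<\epsilon/D$.
\end{theorem}

\begin{proof}
Since $\Delta_i\le DB_1\cdots B_i$, independence gives
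$\bE[\Delta_i\Delta_j]\le D^2\nu^{\min\{i,j\}}\mu^{|i-j|}$. Indexing the pairs
$i,j\ge t$ by $k=\min\{i,j\}$ and $m=i-j$, we obtain
\[
 \bE\bigg[\Big(\sum_{i\ge t}\Delta_i\Big)^2\bigg]
 \le D^2\sum_{k\ge t}\nu^k\sum_{m\in\mathbb Z}\mu^{|m|}=KD^2\nu^t.
\]
Hence $\sum_i\Delta_i<\infty$ almost surely, so $f^*=\lim_tf_t$ exists and
$d(f_t,f^*)\le\sum_{i\ge t}\Delta_i$. For $t\ge N_L$, Markov's inequality gives
$\bP\{d(f_t,f^*)\ge\epsilon\}\le KD^2\nu^t/\epsilon^2\le K\nu^t/L^2\le a$.
\end{proof}

If the sequence is generated by reusing one continuous mapping, then letting
$t\to\infty$ in $f_{t+1}=\cT(f_t)$ also gives $\cT(f^*)=f^*$ almost surely, as
in \cite{YFYL}.

\begin{remark}
Unlike Theorem~\ref{thm:main}, this argument keeps the random series of
\cite{YFYL} and only evaluates its second moment more directly. Moments of such
series, known as perpetuities, are classical \cite{Vervaat}. The standard
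shortcut of adding the $L^2$ norms of the steps would not recover
\eqref{eq:old}. It gives the constant $(1-\sqrt\nu)^{-2}$, and
$(1-\mu)^{-2}\le K\le(1-\sqrt\nu)^{-2}$, with both inequalities strict when
$p<1$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

The probabilistic Banach fixed-point theorem follows from two properties of the
expected residual: it controls distances by \eqref{eq:key}, and it decays along
the iteration by \eqref{eq:decay}. The resulting proof gives almost sure
convergence and a hitting time bound that is never larger than the original
one. Since \eqref{eq:cert} holds at every point of the space, a natural next
question is whether sampled residuals give an efficient stopping rule for value
iteration under attack.

\end{document}
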